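# Linear Minibatch Speedup from Averaged Subgradients in Stochastic Weakly Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic prox-linear methods gain a linear speedup from minibatching on non-smooth problems, but they need a model of every sample in the batch. For general weakly convex functions, no such speedup can be obtained from subgradients in high dimension. We show that for composite objectives $\mathbb E\,h(c(x,\xi),\xi)$ the batch-averaged subgradient is enough. We assume that $h$ is convex and 1-Lipschitz, and that the Jacobian of $c$ has mean Lipschitz constant at most $\tau$ and root-mean-square Frobenius norm at most $L$. With batch size $m$ and initial gap $\Delta$, our method finds an $\varepsilon$-stationary point of the Moreau envelope from

$$\mathcal O\Big(\frac{\tau\Delta L}{\varepsilon^{3}}+\frac{\tau\Delta L^2}{m\,\varepsilon^{4}}\Big)$$

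averaged subgradients, for small $\varepsilon$, and it uses no batch more than twice. The bound contains neither the dimension nor a logarithmic factor. When $\Delta\le L^2/\tau$, we prove that it is optimal over this class among methods that use no batch more than twice. For affine $c$ and a minimizer within distance $D$, we show that the optimal error after $K$ calls is $\Theta(LD/K+LD/\sqrt{mK})$. All results count oracle calls. Between calls, the method computes moments of log-concave distributions.

## 1 Introduction

Consider the stochastic composite problem

$$\min_{x\in\mathcal X}\ f(x)=\mathbb E_\xi[f(x,\xi)],\qquad f(x,\xi)=h\big(c(x,\xi),\xi\big),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $h(\cdot,\xi)$ is convex, and $c(\cdot,\xi)$ is smooth. Robust phase retrieval, blind deconvolution, and the training of smooth predictors under the hinge or absolute loss all have this form. The objective is weakly convex, and it need not have a smooth additive part.

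The stochastic subgradient method (SGD) reaches an $\varepsilon$-stationary point of (1) in $\mathcal O(\varepsilon^{-4})$ iterations [6]. Deng and Gao [7] proved that the stochastic prox-linear method (SPL) with batch size $m$ needs only $\mathcal O(\varepsilon^{-2}+m^{-1}\varepsilon^{-4})$ iterations. The two methods use very different information. An SPL step uses $m$ Jacobians and $m$ outer functions, whereas an SGD step sees one averaged vector. Deng and Gao left open whether minibatches help SGD in the absence of smoothness.

For general Lipschitz weakly convex functions, the answer is now known to be negative. Li and Pan [13] showed that $\Omega(\varepsilon^{-4})$ queries are necessary even with exact subgradients, and Liu [14] showed the same for rounds of polynomially many parallel queries. These results suggest that the speedup of SPL depends on access to the individual models. We show that, over a wide range of batch sizes, it does not.

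**Contributions.** We work under Assumptions A1–A3 of Section 2. The main one bounds the Jacobian of $c$ in Frobenius norm. For scalar $c$, as in the examples above, it is simply a second-moment bound on $\nabla c$ over $\mathcal X$.

First, we give a method that sees only averaged subgradients and makes $\mathcal O(\varepsilon^{-3}+m^{-1}\varepsilon^{-4})$ calls in any dimension (Theorem 3.4). It has no access to $h$, $c$, function values, or individual samples. Its speedup is linear up to $m\asymp L/\varepsilon$. At that batch size it makes $\mathcal O(\varepsilon^{-3})$ calls and evaluates $\mathcal O(\varepsilon^{-4})$ sample subgradients, the same total as SGD.

Second, we prove matching lower bounds for randomized algorithms when $\Delta\le L^2/\tau$ and the dimensions are unrestricted (Theorem 4.1). The $\varepsilon^{-3}$ bound holds for every algorithm, and its instances have vector-valued $c$. The $m^{-1}\varepsilon^{-4}$ bound holds for algorithms that, like ours, use no batch more than twice. We also show that SGD with a constant stepsize gains nothing from minibatching in the worst case (Proposition 4.2).

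Third, for affine $c$ we determine the optimal error $\Theta(LD/K+LD/\sqrt{mK})$ for all $K\ge4$ and all $m$ (Theorem 5.1).

**Table 1.** Number of batch evaluations needed to reach $\|\nabla f_{1/\rho}\|\le\varepsilon$.

| Information per evaluation | Problem | Previous | This paper |
|---|---|---|---|
| $m$ prox-linear models | composite | $\mathcal O(\varepsilon^{-2}+m^{-1}\varepsilon^{-4})$ [7] | |
| Exact subgradient | Lipschitz weakly convex | $\Theta(\varepsilon^{-4})$ [6, 13] | |
| Averaged subgradient, at most two per batch | composite, A1–A3 | $\mathcal O(\varepsilon^{-4})$ [6] | $\Theta(\varepsilon^{-3}+m^{-1}\varepsilon^{-4})$ |

**Other related work.** Wang, Wang and Srebro [22] analyzed minibatch proximal steps in the convex setting. With access to the structure of $h$ and $c$, deterministic composite problems can be solved in $\mathcal O(\varepsilon^{-1})$ steps for affine $c$ [20] and in $\tilde{\mathcal O}(\varepsilon^{-3})$ steps in general [9]. Randomized smoothing [10] gives a parallel speedup by querying many perturbed points in each round. Its cost depends on the dimension or, more finely, on a width of the subdifferential [8]. Marsden et al. [16] give stochastic cutting-plane methods whose bounds grow with the dimension.

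For convex problems with exact subgradients, Bullins et al. [4] and Martínez-Rubio and Guzmán [17] obtain improved rates when the geometries of the domain and of the subgradients are not dual. The noiseless case of Theorem 5.1 is a phenomenon of the same kind. Our concern is what happens under sampling noise and non-convexity.

The method builds on continuous exponential weights with a Gaussian prior and a constraint on the mean [11], and on the center-of-gravity method [19]. Differences of subgradients shape the metric in Shor's $r$-algorithm [21], and one sample is evaluated at two points in the extragradient method of [18]. Our lower bounds use the hidden chain and soft projection of Carmon et al. [5], the rare informative samples of Arjevani et al. [1], and the string-guessing argument of Braun, Guzmán and Pokutta [3]. The idea of chaining hard convex blocks appears in [13].

## 2 Background

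We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_C=(v^{\mathrm T}Cv)^{1/2}$, and $\mathbb B(x,r)$ for a closed ball. For a compact convex set $Y$, $N_Y$ is its normal cone and $\phi_Y(\theta)=\max_{y\in Y}\langle\theta,y\rangle$. Losses are integrable and all selections are measurable. Our assumptions are as follows.

- **A1:** Each $h(\cdot,\xi):\mathbb R^p\to\mathbb R$ is convex and 1-Lipschitz.
- **A2:** Each $c(\cdot,\xi)$ is continuously differentiable, and $\|\nabla c(x,\xi)-\nabla c(y,\xi)\|_{\rm op}\le\tau(\xi)\|x-y\|$ on $\mathcal X$, where $\mathbb E\,\tau(\xi)\le\tau$.
- **A3:** For some $L>0$, $\mathbb E\|\nabla c(x,\xi)\|_F^2\le L^2$ for all $x\in\mathcal X$.

*Remark 1.* If the operator norm of the Jacobian has root mean square at most $L_0$, then A3 holds with $L=\sqrt p\,L_0$. The Frobenius norm cannot be replaced by the operator norm in our results. With $c(x)=x$, that would admit every Lipschitz convex function, for which the rate $K^{-1/2}$ is optimal even without noise [19].

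**Oracle.** Fix a selection $v(x,\xi)\in\partial h(c(x,\xi),\xi)$, and let $f'(x,\xi)=\nabla c(x,\xi)^{\mathrm T}v(x,\xi)$. A batch $B$ consists of $m$ independent samples, which the algorithm does not see. In one *call*, the algorithm chooses $x\in\mathcal X$ and a new or earlier batch $B$, and receives

$$G(x,B)=\frac1m\sum_{\xi\in B}f'(x,\xi).$$

We define the averages $f(x,B)$ and $\tau(B)$ in the same way, and we set $\bar g(x)=\mathbb E f'(x,\xi)$ and $\sigma=L/\sqrt m$.

**Lemma 2.1.** *Under A1–A3, the following hold for $x,y,x_0\in\mathcal X$.*

*(i) $f(y,B)\ge f(x,B)+\langle G(x,B),y-x\rangle-\frac{\tau(B)}2\|y-x\|^2$. In particular, $f+\frac\tau2\|\cdot\|^2$ is convex on $\mathcal X$.*

*(ii) $\mathbb E\|G(x,B)-\bar g(x)\|^2\le\sigma^2$.*

*(iii) Let $\Sigma=\mathbb E[\nabla c(x_0,\xi)^{\mathrm T}\nabla c(x_0,\xi)]$. Then $\operatorname{tr}\Sigma\le L^2$, and $\bar g(x)=\Sigma^{1/2}z+e$ for some $z,e$ with $\|z\|\le1$ and $\|e\|\le\tau\|x-x_0\|$.*

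The algorithm does not know $\Sigma$.

**Moreau envelope.** For $\tau>0$, put $\rho=2\tau$ and

$$f_{1/\rho}(x)=\min_{y\in\mathcal X}\Big\{f(y)+\frac\rho2\|y-x\|^2\Big\}.$$

If $\hat x$ is the minimizer, then $\nabla f_{1/\rho}(x)=\rho(x-\hat x)$. When $\mathcal X=\mathbb R^d$, this vector lies in $\partial f(\hat x)$ [6]. We call $x$ *$\varepsilon$-stationary* if $\|\nabla f_{1/\rho}(x)\|\le\varepsilon$.

## 3 A two-cut method with minibatches

We first minimize $f$ approximately over a small convex set $Y$. Algorithm 1 maintains a log-concave distribution on $\mathbb R^d$ whose mean lies in $Y$. In each step it evaluates one batch at two points, forms a model from the two cuts, and reweights the distribution by this model. The universal constants $\beta,\omega\in(0,1)$ are fixed in Appendix A.

> **Algorithm 1 (Two-cut method)**
>
> **Input:** a compact convex set $Y\subseteq\mathcal X$, a point $x_0\in Y$, a radius $D>0$ with $Y\subseteq\mathbb B(x_0,D)$, and an integer $n\ge1$.
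>
> Set $\mathcal E=\dfrac{LD}n+\dfrac{LD}{\sqrt{mn}}+\tau D^2$, $\ s^2=\dfrac{D^2}{\omega n}$, $\ \eta=\dfrac{\omega^2}{\mathcal E}$, and $p_1=\mathcal N(x_0,s^2I)$.
>
> **For** $t=1,\dots,n$, let $\mu_t$ and $C_t$ be the mean and covariance of $p_t$, and take new batches $B_t',B_t'',B_t$.
>
> 1. Query $a_t=G(\mu_t,B_t')$. Let $y_t$ minimize $\langle a_t,y\rangle$ over $\{y\in Y:\|y-\mu_t\|_{C_t^{-1}}\le\frac1{16}\}$. Choose a multiplier $\nu_t\in N_Y(y_t)$ with
> $$\langle a_t+\nu_t,\mu_t-y_t\rangle=\tfrac1{16}\|a_t+\nu_t\|_{C_t}.\tag{2}$$
> 2. Query $a_t'=G(y_t,B_t'')$. With $\beta/0=\infty$, set
> $$\Gamma_t=\|a_t+\nu_t\|_{C_t}+\|a_t'-a_t\|_{C_t},\qquad\eta_t=\min\{\eta,\beta/\Gamma_t\}.$$
> 3. Query $g_t=G(\mu_t,B_t)$ and $g_t'=G(y_t,B_t)$, and form the model
> $$\ell_t(u)=\langle g_t',\mu_t-y_t\rangle+\max\{\langle g_t,u-\mu_t\rangle,\langle g_t',u-\mu_t\rangle\}.$$
> 4. Let $\theta_t$ attain
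> $$Z_t=\min_\theta\ \mathbb E_{u\sim p_t}\exp\big(-\eta_t\ell_t(u)-\langle\theta,u\rangle+\phi_Y(\theta)\big),$$
> and set $p_{t+1}(u)\propto p_t(u)\exp(-\eta_t\ell_t(u)-\langle\theta_t,u\rangle)$.
>
> **Output:** The run *succeeds* if $\eta_t=\eta$ for at least $n/2$ indices. In that case return $\bar y=\sum_t\eta_ty_t/\sum_t\eta_t$. Otherwise return $x_0$.

Step 4 is a model-based proximal step in the space of distributions. Relative entropy replaces the squared distance, and the tilt $\theta_t$ keeps the mean in $Y$. Appendix A.2 shows that all steps are well defined.

The two cuts in Step 3 must come from the same batch. Then $\ell_t$ lies below the single function $f(\cdot,B_t)-f(y_t,B_t)$, up to the weak convexity error, and this function has the correct expectation. The maximum of two independently sampled cuts could be biased upward by order $\sigma D$, which would not average out.

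The analysis bounds $-\sum_t\log Z_t$ from both sides. The first lemma shows that every step contributes in proportion to $\Gamma_t$. This gain comes from the slope between $\mu_t$ and $y_t$ and from the kink in the model.

**Lemma 3.1.** *Let $\Lambda_t=\|g_t-a_t\|+\|g_t'-a_t'\|$. Then*

$$-\log Z_t\ge\frac{\eta_t\Gamma_t}{32}-2\eta s\Lambda_t-(\eta s\Lambda_t)^2.$$

The second lemma limits the total gain by the volume that the kinks span.

**Lemma 3.2.** *Let $\delta_t=g_t'-g_t$. For every $x\in Y$,*

$$-\sum_{t=1}^n\log Z_t\le\sum_{t=1}^n\eta_t\ell_t(x)+\omega n+\frac12\log\det\Big(I+\frac{\eta^2s^2}\omega\sum_{t=1}^n\delta_t\delta_t^{\mathrm T}\Big).$$

Lemma 2.1(iii) bounds this determinant independently of the dimension. It follows that few steps can have a large $\Gamma_t$, so most steps use the full stepsize $\eta$.

**Theorem 3.3.** *Under A1–A3, Algorithm 1 makes $4n$ calls and succeeds with probability at least $7/8$. For a universal constant $C_0$,*

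$$\mathbb E\Big[\big(f(\bar y)-\min_Yf\big)\mathbf 1_{\rm success}\Big]\le C_0\Big(\frac{LD}n+\frac{LD}{\sqrt{mn}}+\tau D^2\Big).$$

To reach stationarity, we apply Algorithm 1 on a sequence of small balls.

> **Algorithm 2 (Two-cut method for weakly convex problems)**
>
> **Input:** $x^1\in\mathcal X$, a radius $r>0$, and integers $T,n\ge1$.
>
> **For** $k=1,\dots,T$, let $x^{k+1}$ be the output of Algorithm 1 with $Y=\mathcal X\cap\mathbb B(x^k,r)$, $x_0=x^k$ and $D=r$.
>
> **Output:** $x^{k^*}$, where $k^*$ is uniform on $\{1,\dots,T\}$.

**Theorem 3.4.** *Assume A1–A3 with $\tau>0$, and let $f(x^1)-\inf_{\mathcal X}f\le\Delta$. Algorithm 2 satisfies*

$$\mathbb E\|\nabla f_{1/\rho}(x^{k^*})\|\le\frac{5\Delta}{rT}+(2+5C_0)\tau r+5C_0L\Big(\frac1n+\frac1{\sqrt{mn}}\Big).\tag{3}$$

*For $\varepsilon\le\min\{L,\sqrt{\tau\Delta}\}$, suitable $r,T,n$ make the right side at most $\varepsilon/4$ with*

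$$\mathcal O\Big(\frac{\tau\Delta L}{\varepsilon^3}+\frac{\tau\Delta L^2}{m\varepsilon^4}\Big)$$

*calls. The output is then $\varepsilon$-stationary with probability at least $3/4$.*

*Remark 2.* For $m\le L/\varepsilon$, this has the same order as the SPL bound of [7], although each call returns one vector rather than $m$ models. The bound does not count the work between calls. We assume that the integrals and convex subproblems in Algorithm 1 are evaluated exactly.

## 4 Lower bounds

Neither term in Theorem 3.4 can be improved within the oracle model that Algorithm 2 uses.

**Theorem 4.1.** *There is a universal $c_0>0$ with the following property. Let $\varepsilon^2\le c_0\tau\Delta$, $\tau\Delta\le L^2$ and $m\ge1$. Consider all unconstrained instances of (1), in all dimensions $d$ and $p$, that satisfy A1–A3 and $f(0)-\inf f\le\Delta$. Suppose that a randomized algorithm makes at most $K$ calls and, on every such instance, returns an $\varepsilon$-stationary point with probability at least $3/4$. Then:*

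*(a) $K\ge c_0\,\tau\Delta L/\varepsilon^3$.*

*(b) If no batch is used more than twice, then also $K\ge c_0\,\tau\Delta L^2/(m\varepsilon^4)$.*

*Both bounds hold even if each call also returns $f(x,B)$.*

*Remark 3.* The instances for (a) are deterministic and have a vector-valued inner map. Those for (b) have a scalar inner map, and they use the fact that A2 and A3 bound moments rather than individual samples. Part (b) adapts the argument of [1] to our class.

Some departure from plain SGD is necessary, even in the plane.

**Proposition 4.2.** *Let $\varepsilon\le L/8$ and $\varepsilon^2\le\tau\Delta/4$. For every $\alpha>0$, there are an instance satisfying A1–A3 with $d\le2$ and a starting point with gap at most $\Delta$ such that the following holds for every $m$. The iteration $x\leftarrow x-\alpha G(x,B)$ needs at least $\tau\Delta L^2/(256\varepsilon^4)$ steps before any convex combination of its iterates is $\varepsilon$-stationary.*

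## 5 The two-cut method for convex optimization

If $c(\cdot,\xi)$ is affine, then A2 holds with $\tau=0$ and one run of Algorithm 1 suffices. This case includes least absolute deviations, quantile regression, and the hinge loss with linear predictors.

**Theorem 5.1.** *Consider the instances of (1) with affine $c$ that satisfy A1 and A3 and have a minimizer within distance $D$ of a given point $x_0\in\mathcal X$. For $K\ge4$ and $m\ge1$, Algorithm 1 uses at most $K$ calls and returns a point $x$ with*

$$f(x)-\min_{\mathcal X}f=\mathcal O\Big(\frac{LD}K+\frac{LD}{\sqrt{mK}}\Big)$$

*with probability at least $3/4$. When $d$ and $p$ are unrestricted, no randomized algorithm improves this guarantee by more than a universal constant factor, however often it reuses batches.*

Thus the statistical rate $LD/\sqrt N$ of $N$ samples is reached with $\mathcal O(\sqrt N)$ averaged subgradients, without smoothness and in any dimension.

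## 6 Discussion

Under A1–A3, averaged subgradients give a linear speedup up to batch size of order $L/\varepsilon$. In the regime of Theorem 4.1, larger batches do not improve the worst-case order, while SPL continues to gain up to batch size $L^2/\varepsilon^2$. This identifies the range in which access to sample models has an advantage.

Three questions remain. First, our $\varepsilon^{-3}$ lower bound uses vector-valued inner maps, and scalar inner maps may allow a further speedup. Second, we do not know whether the same rates are possible when each batch is evaluated only once. Third, Algorithm 1 is not designed for practical use. Its moments could be approximated by log-concave sampling, which we have not analyzed, and a version with cheap matrix updates would be valuable.

# Appendix

## A Proof of results in Sections 2 and 3

We use two standard facts about log-concave distributions.

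**(P1)** Linear images of log-concave random vectors are log-concave. If a real log-concave variable $\zeta$ has mean 0 and variance 1, then its density is at most 1 and $\mathbb P(|\zeta|>t)\le e^{1-t}$ [15, Section 5]. The density bound gives $\mathbb E|\zeta|\ge1/4$, so $\mathbb E\zeta_+\ge1/8$.

**(P2)** Let $p(u)\propto\exp(-\|u-x_0\|^2/(2s^2)-\Phi(u))$ with $\Phi$ finite and convex. Then $\log\mathbb E_pe^{F-\mathbb E_pF}\le s^2\Lambda^2/2$ for every $\Lambda$-Lipschitz function $F$. This follows from the logarithmic Sobolev inequality and Herbst's argument [2, 12]. Applied to small linear functions, it gives $\operatorname{Cov}(p)\preceq s^2I$.

Let $C_1\ge1$ be a universal bound on $\mathbb E[W^2e^{W/4}]$ over all $W\ge0$ that satisfy $\mathbb P(W>t)\le2e^{2-t}$ for every $t$. We fix

$$\beta=\frac1{32C_1},\qquad\omega=\frac\beta{12800}.$$

### A.1 Proof of Lemma 2.1

By A1, $\|v(x,\xi)\|\le1$ and

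$$f(y,\xi)-f(x,\xi)\ge\langle v(x,\xi),c(y,\xi)-c(x,\xi)\rangle.$$

By A2, $c(y,\xi)-c(x,\xi)$ is within $\frac{\tau(\xi)}2\|y-x\|^2$ of $\nabla c(x,\xi)(y-x)$. Averaging gives the inequality in (i). Taking expectations shows that $f+\frac\tau2\|\cdot\|^2$ has an affine support at every point of $\mathcal X$, so it is convex. Part (ii) follows from independence and $\mathbb E\|f'(x,\xi)\|^2\le L^2$.

For (iii), the trace bound is A3. Let $g=\mathbb E[\nabla c(x_0,\xi)^{\mathrm T}v(x,\xi)]$. By A2, $\|\bar g(x)-g\|\le\tau\|x-x_0\|$. For every $u$,

$$\langle g,u\rangle\le\mathbb E\|\nabla c(x_0,\xi)u\|\le\|\Sigma^{1/2}u\|.$$

The right side is the support function of $\Sigma^{1/2}\mathbb B(0,1)$, so $g$ belongs to this set. ∎

### A.2 Algorithm 1 is well defined

We show by induction that $p_t$ has the form in (P2) and that $\mu_t\in Y$. Both hold for $t=1$. The form in (P2) implies $0\prec C_t\preceq s^2I$.

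The point $\mu_t\in Y$ is interior to the ellipsoid in Step 1. The normal cone of the intersection is therefore the sum of the two normal cones. Hence, for some $\nu_t\in N_Y(y_t)$, the point $y_t$ minimizes $\langle a_t+\nu_t,\cdot\rangle$ over the whole ellipsoid. This gives (2).

The objective in Step 4 is finite and continuous in $\theta$. It tends to infinity with $\|\theta\|$, because $\phi_Y(\theta)\ge\langle\theta,x_0\rangle$ and $p_te^{-\eta_t\ell_t}$ is bounded below by a positive constant on $\mathbb B(x_0,3)$. So a minimizer exists. The optimality condition for the logarithm of the objective reads $\mu_{t+1}\in\partial\phi_Y(\theta_t)\subseteq Y$. Finally, $\ell_t$ is convex, so $p_{t+1}$ has the form in (P2). ∎

### A.3 Proof of Lemma 3.1

We omit the index $t$ except in $\eta_t$. All expectations in this proof are over $u\sim p_t$. Since $\nu\in N_Y(y)$, we have $\phi_Y(\eta_t\nu)=\eta_t\langle\nu,y\rangle$. Taking $\theta=\eta_t\nu$ in Step 4 gives

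$$Z\le\mathbb E\exp\big(-\eta_t[\ell(u)+\langle\nu,u-y\rangle]\big).$$

Put $e=g-a$ and $e'=g'-a'$, and define

$$\begin{aligned}F(u)&=\langle a'+\nu,\mu-y\rangle+\langle a+\nu,u-\mu\rangle+\langle a'-a,u-\mu\rangle_+,\\ R(u)&=\langle e',\mu-y\rangle+\min\{\langle e,u-\mu\rangle,\langle e',u-\mu\rangle\}.\end{aligned}$$

The inequality $\max\{A+B,A'+B'\}\ge\max\{A,A'\}+\min\{B,B'\}$ shows that $\ell(u)+\langle\nu,u-y\rangle\ge F(u)+R(u)$. By Cauchy–Schwarz,

$$\log Z\le\tfrac12\log\mathbb Ee^{-2\eta_tF}+\tfrac12\log\mathbb Ee^{-2\eta_tR}.\tag{4}$$

We first bound the term with $F$. By (2), $\|\mu-y\|_{C^{-1}}\le1/16$ and (P1),

$$\mathbb EF\ge\tfrac1{16}\|a+\nu\|_C-\tfrac1{16}\|a'-a\|_C+\tfrac18\|a'-a\|_C=\frac\Gamma{16}.$$

Let $\zeta_1,\zeta_2$ be the variables $\langle a+\nu,u-\mu\rangle$ and $\langle a'-a,u-\mu\rangle$ scaled to unit variance, or zero if they vanish identically. Then $|F|\le\Gamma W$ with $W=1+\max\{|\zeta_1|,|\zeta_2|\}$, and (P1) gives $\mathbb P(W>t)\le2e^{2-t}$.

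Since $\eta_t\Gamma\le\beta\le1/8$, we have $|2\eta_tF|\le W/4$. Using $e^{-x}\le1-x+\frac12x^2e^{|x|}$ and $\log x\le x-1$, we obtain

$$\tfrac12\log\mathbb Ee^{-2\eta_tF}\le-\frac{\eta_t\Gamma}{16}+C_1\eta_t^2\Gamma^2\le-\frac{\eta_t\Gamma}{32}.$$

Next, $R$ is $\Lambda$-Lipschitz. From $C\preceq s^2I$ we get $\|\mu-y\|\le s/16$ and $\mathbb ER\ge-2s\Lambda$. By (P2),

$$\tfrac12\log\mathbb Ee^{-2\eta_tR}\le2\eta_ts\Lambda+(\eta_ts\Lambda)^2.$$

Insert both bounds in (4) and use $\eta_t\le\eta$. ∎

### A.4 Proof of Lemma 3.2

Fix the outcome of the run. The normalizing constants telescope:

$$\prod_tZ_t=\mathbb E_{u\sim p_1}\exp\Big(-\sum_t\big[\eta_t\ell_t(u)+\langle\theta_t,u\rangle-\phi_Y(\theta_t)\big]\Big).$$

Let $q=\mathcal N(x,S)$, where

$$S^{-1}=s^{-2}I+\omega^{-1}\sum_tb_tb_t^{\mathrm T},\qquad b_t=\eta_t\delta_t.$$

Change the measure to $q$ and apply Jensen's inequality. Since $\langle\theta_t,x\rangle\le\phi_Y(\theta_t)$,

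$$-\sum_t\log Z_t\le\mathrm{KL}(q\|p_1)+\sum_t\eta_t\mathbb E_q\ell_t.\tag{5}$$

We have $\ell_t(x+z)\le\ell_t(x)+\langle g_t,z\rangle+|\langle\delta_t,z\rangle|$. Therefore

$$\eta_t\mathbb E_q\ell_t\le\eta_t\ell_t(x)+\|b_t\|_S\le\eta_t\ell_t(x)+\frac\omega2+\frac{\|b_t\|_S^2}{2\omega}.$$

The identity $\operatorname{tr}(SS^{-1})=d$ gives $s^{-2}\operatorname{tr}S-d=-\omega^{-1}\sum_t\|b_t\|_S^2$. The formula for the divergence between Gaussians then becomes

$$\mathrm{KL}(q\|p_1)=\frac{\|x-x_0\|^2}{2s^2}+\frac12\log\det(s^2S^{-1})-\sum_t\frac{\|b_t\|_S^2}{2\omega}.$$

The terms $\|b_t\|_S^2$ cancel in (5). The claim follows from $\|x-x_0\|^2/(2s^2)\le\omega n/2$ and $\eta_t\le\eta$. ∎

### A.5 Proof of Theorem 3.3

Let $x^*$ minimize $f$ on $Y$. We combine Lemmas 3.1 and 3.2 at $x=x^*$ and bound the expectation of each term.

*The model.* Apply Lemma 2.1(i) from $y_t$ to $x^*$ for the cut with slope $g_t'$. For the other cut, apply it from $y_t$ to $\mu_t$ and then from $\mu_t$ to $x^*$. All three points lie in $Y$, whose diameter is at most $2D$. Hence

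$$\ell_t(x^*)\le f(x^*,B_t)-f(y_t,B_t)+4\tau(B_t)D^2.$$

The batch $B_t$ is independent of $(\eta_t,y_t)$, and $\eta\tau D^2\le\omega^2$. It follows that

$$\mathbb E[\eta_t\ell_t(x^*)]\le-\mathbb E\big[\eta_t(f(y_t)-f(x^*))\big]+4\omega^2.\tag{6}$$

*The noise.* Each of $g_t-a_t$ and $g_t'-a_t'$ is a difference of two conditionally independent estimates of the same vector. Each therefore has second moment at most $2\sigma^2$, so $\mathbb E\Lambda_t^2\le8\sigma^2$. Also, $\eta s\sigma\le\omega^{3/2}\le\omega$. Thus

$$\mathbb E\big[2\eta s\Lambda_t+(\eta s\Lambda_t)^2\big]\le6\omega+8\omega^2.\tag{7}$$

*The determinant.* By Lemma 2.1(ii) and (iii), we can write $\delta_t=\Sigma^{1/2}z_t+r_t$ with $\|z_t\|\le2$ and $\mathbb E\|r_t\|^2\le4(\tau D+\sigma)^2$. Set

$$M=\Sigma^{1/2}[z_1,\dots,z_n],\qquad\lambda=\frac{2\eta^2s^2}\omega=\frac{2\omega^2D^2}{n\mathcal E^2}.$$

Then $\sum_t\delta_t\delta_t^{\mathrm T}\preceq2MM^{\mathrm T}+2\sum_tr_tr_t^{\mathrm T}$. The nuclear norm of $M$ satisfies

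$$\|M\|_*\le\|\Sigma^{1/2}\|_F\,\|[z_1,\dots,z_n]\|_F\le2L\sqrt n.$$

For $A,A'\succeq0$ we have $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$, and for $x\ge0$ we have $\log(1+x^2)\le x$. So the expectation of the determinant term in Lemma 3.2 is at most

$$L\sqrt{\lambda n}+2\lambda n(\tau D+\sigma)^2\le(\sqrt2\,\omega+4\omega^2)\,n.\tag{8}$$

The last step uses $LD/n\le\mathcal E$ and $D(\tau D+\sigma)/\sqrt n\le\mathcal E$.

*Conclusion.* Let $N$ be the number of indices with $\eta_t<\eta$. At each of them, $\eta_t\Gamma_t=\beta$. The two lemmas and (6)–(8) give

$$\mathbb E\sum_t\eta_t\big(f(y_t)-f(x^*)\big)+\frac\beta{32}\,\mathbb EN\le25\,\omega n.$$

Both terms on the left are nonnegative. Hence $\mathbb EN\le n/16$, and $\mathbb P(N>n/2)\le1/8$ by Markov's inequality.

On success, $\sum_t\eta_t\ge\eta n/2$. Jensen's inequality for the convex function $f+\frac\tau2\|\cdot-x_0\|^2$ gives

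$$f(\bar y)\le\frac{\sum_t\eta_tf(y_t)}{\sum_t\eta_t}+\frac{\tau D^2}2.$$

Therefore

$$\mathbb E\big[(f(\bar y)-f(x^*))\mathbf 1_{\rm success}\big]\le\frac{50\omega}\eta+\frac{\tau D^2}2\le\Big(\frac{50}\omega+1\Big)\mathcal E.\qquad∎$$

### A.6 Proof of Theorem 3.4

For $x\in\mathcal X$, let $\gamma(x)=f(x)-\min_{\mathcal X\cap\mathbb B(x,r)}f\ge0$. We claim that

$$\gamma(x)\ge\frac r4\big(\|\nabla f_{1/\rho}(x)\|-2\tau r\big).\tag{9}$$

If $\|\hat x-x\|\le r$, the right side is nonpositive. Otherwise, consider $\varphi=f+\tau\|\cdot-x\|^2$. It is $\tau$-strongly convex on $\mathcal X$, so $\varphi(x)-\varphi(\hat x)\ge\frac\tau2\|x-\hat x\|^2$. The point $y$ at distance $r$ from $x$ on the segment to $\hat x$ then satisfies

$$f(y)\le\varphi(y)\le f(x)-\frac{\tau r}2\|x-\hat x\|=f(x)-\frac r4\|\nabla f_{1/\rho}(x)\|.$$

This proves (9).

A failed run leaves the iterate unchanged. Theorem 3.3 with $D=r$ therefore gives

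$$\mathbb E[f(x^{k+1})\mid x^k]-f(x^k)\le C_0\mathcal E-\tfrac78\gamma(x^k).$$

Summing over $k$ yields $\frac78\mathbb E\gamma(x^{k^*})\le\Delta/T+C_0\mathcal E$. Together with (9) and $32/7<5$, this is (3).

Finally, take

$$r=\frac\varepsilon{16(2+5C_0)\tau},\qquad T=\Big\lceil\frac{80\Delta}{r\varepsilon}\Big\rceil,\qquad n=\Big\lceil\frac{80C_0L}\varepsilon+\frac{(80C_0L)^2}{m\varepsilon^2}\Big\rceil.$$

Each of the four terms in (3) is at most $\varepsilon/16$, and the number of calls is $4nT$. The probability bound follows from Markov's inequality. ∎

## B Proof of results in Section 4

The notation in this appendix is independent of Appendix A. All implied constants are universal.

### B.1 The hard instances

Fix integers $T,k\ge1$. Let $\chi(u)$ equal $0$ for $u\le0$, $3u^2-2u^3$ on $[0,1]$, and $1$ for $u\ge1$. Define

$$\psi(u)=\chi(u-4),\qquad b(u)=1-\chi\big((u+3)/6\big).$$

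Then $0\le\psi'\le3/2$ and $-1/4\le b'\le0$. On $[-2,2]$ we have $b>0$ and $b'\le-5/36$.

Let $U(0)=0$. Let $U'$ equal $-7$ on $(-\infty,-2]\cup[2,5]$, equal $0$ on $[-1,1]\cup[6,\infty)$, and interpolate linearly elsewhere. Then $\inf U=-28$.

For $w\in\mathbb R^T$ and $0\le t<T$, with the convention $\psi(w_0)=1$, set

$$S(w)=\sum_{j=1}^TU(w_j)+\sum_{j=1}^{T-1}b(w_j)\psi(w_{j+1}),$$

$$O_t(w)=2\psi(w_t)-2\psi(w_{t+1}),\qquad P_t(w)=\psi(w_t)\,b(w_{t+1}).$$

Let $V\in\mathbb R^{d\times T}$ have orthonormal columns $v_1,\dots,v_T$. Put

$$R=20000\sqrt T,\qquad\varrho(x)=\sqrt{1+\|x\|^2/R^2},\qquad\pi(x)=x/\varrho(x),$$

and let $w=V^{\mathrm T}\pi(x)$ and $Q(x)=10^{-3}R^2\varrho(x)$. Then $\|\pi\|\le R$ and $\nabla Q=10^{-3}\pi$. The Jacobian of $\pi$ is $J=(I-\pi\pi^{\mathrm T}/R^2)/\varrho$. It has norm at most 1 and is $\mathcal O(1/R)$-Lipschitz.

**Instance I.** Choose keys $s_0,\dots,s_{T-1}\in\{\pm1\}^k$. For $(x,y)\in\mathbb R^d\times\mathbb R^k$ and $z=\sqrt k\,y$, let

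$$F(x,y)=Q(x)+S(w)+H,\qquad H=\max_{0\le t<T}\Big[O_t(w)+\max\big\{\|z-s_t\|_\infty,\tfrac12P_t(w)\big\}\Big].$$

We call $O_t+|z_i-s_{t,i}|$ a *key piece* and $O_t+P_t/2$ a *chain piece*. The chain piece that exposes $v_{t+1}$ can be active only when $z$ has the signs of $s_t$. All stages share the same $k$ coordinates $z$, which keeps the Frobenius norm small.

**Instance II.** Let $\xi$ equal $k^2$ with probability $k^{-2}$ and $0$ otherwise. Let

$$F(x,\xi)=Q(x)+S(w)+\xi H,\qquad H=1-\exp\Big(-\sum_tP_t(w)\Big).$$

Its mean is $F=Q+S+H$.

**Lemma B.1.** *For a universal $\kappa\ge1$, both instances satisfy A1–A3 with $\tau=\kappa$ and $L^2=\kappa(T+k^2)$. Moreover, $F(0)-\inf F\le31T$.*

*Proof.* Each $O_t$, each $P_t$ and each summand of $S$ depends on at most two consecutive coordinates and has a bounded Lipschitz gradient. So the map $w\mapsto(S,(O_t)_t,(P_t)_t)$ has an $\mathcal O(1)$-Lipschitz Jacobian of Frobenius norm $\mathcal O(\sqrt T)$. Since $R\asymp\sqrt T$, the same holds after composition with $V^{\mathrm T}\pi$. It also holds for $Q$.

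In Instance I, take $c=2\,(z,\,Q+S,\,(O_t)_t,\,(P_t)_t)$. Then $F$ is a maximum of affine functions of $c$, each with three nonzero coefficients of size at most $1/2$. This gives A1. The block $2z$ contributes $4k^2$ to $\|\nabla c\|_F^2$ and has a constant Jacobian.

In Instance II, take $c=F(\cdot,\xi)$ and let $h$ be the identity. The function $P=\sum_tP_t$ is nonnegative and has an $\mathcal O(1)$-Lipschitz gradient, so $\|\nabla P\|^2=\mathcal O(P)$. Hence $\nabla H=e^{-P}\nabla P$ and the almost-everywhere Hessian $e^{-P}(\nabla^2P-\nabla P\nabla P^{\mathrm T})$ both have norm $\mathcal O(1)$. It follows that $\|\nabla c\|=\mathcal O(\sqrt T+\xi)$ and $\tau(\xi)=\mathcal O(1+\xi)$. Now use $\mathbb E\xi=1$ and $\mathbb E\xi^2=k^2$.

For the gap, $Q$ is minimized at the origin, where $S=0$ and $H\le3$. Everywhere, $S\ge-28T$ and $H\ge0$. ∎

**Lemma B.2.** *In both instances, if $w_T<5$, then every subgradient of $F$ has norm at least $1/100$.*

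*Proof.* The function $S+H$ is a finite maximum of smooth functions of $(w,z)$. Every subgradient of $F$ therefore has the form

$$\big(JVg+10^{-3}\pi,\ \sqrt k\,u\big),$$

where $(g,u)$ is a convex combination of the gradients of the active functions. In Instance II the second block is absent. We have $\|g\|_\infty\le13$.

We claim that either $\|u\|_1\ge1/2$, or

$$g_j\le-1/30\quad\text{for some $j$ with }w_j\le5.\tag{10}$$

If some $w_j$ lies in $(-\infty,-2]\cup[2,5]$, then $g_j\le-7+\frac32+\frac{15}4<-1$, and (10) holds.

Otherwise, each coordinate is either *off*, meaning $|w_j|<2$, or *on*, meaning $w_j>5$, and $w_T$ is off. Then $\psi'$ vanishes at all coordinates, so every term contributes a nonpositive amount to each $g_j$. If an off coordinate $w_j$ is followed by an on coordinate, then $g_j\le b'(w_j)\le-5/36$, and (10) holds.

In the remaining case, for some $0\le t<T$, the first $t$ coordinates are on and the rest are off. In Instance II, $\sum_{t'}P_{t'}=b(w_{t+1})\le1$, so $g_{t+1}\le-5/(36e)<-1/30$.

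In Instance I, $O_t=2$, while $O_{t'}=P_{t'}=0$ for $t'\ne t$. Hence $H>2$ and $H-2\ge\|z-s_t\|_\infty$, and only the $t$-th chain piece can be active. Let $\lambda$ be the total weight of the key pieces in the convex combination. Each active key piece has value $H$ at $z$ and value at most 2 at $s_t$. By convexity in $z$,

$$\|u\|_1(H-2)\ge\langle u,z-s_t\rangle\ge\lambda(H-2).$$

So $\|u\|_1\ge\lambda$. Also $g_{t+1}\le-\frac5{72}(1-\lambda)$. Considering $\lambda\ge1/2$ and $\lambda<1/2$ proves the claim.

If $\|u\|_1\ge1/2$, then $\sqrt k\|u\|\ge1/2$ and the lemma follows. If $\|x\|>R$, the first block has norm at least $10^{-3}R/\sqrt2-13\sqrt T\ge1$. Otherwise $\varrho\le\sqrt2$, and for the index $j$ in (10),

$$\langle v_j,JVg+10^{-3}\pi\rangle=\frac{g_j}\varrho+w_j\Big(10^{-3}-\frac{\langle w,g\rangle}{\varrho R^2}\Big).$$

The bracket lies in $[0,2\cdot10^{-3}]$, because $|\langle w,g\rangle|\le13R\sqrt T$. The expression is therefore at most $-\frac1{30\sqrt2}+\frac1{100}<-\frac1{100}$. ∎

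**Lemma B.3.** *Let $V$ and the keys be independent and uniformly distributed, with $d\ge T+4(K+1)TR^2$. Suppose that an algorithm makes at most $K$ calls, and that one of the following holds:*

*(a) it runs on Instance I, with the subgradient selection below, and $K\le kT/8$;*

*(b) it runs on Instance II, uses no batch more than twice, and $K\le k^2T/(8m)$.*

*Then its output has $w_T\le1$ with probability at least $1/2$.*

*Proof.* In Instance I, select a subgradient by the following *scan*. List the candidates $(t,i,\varsigma)$, with $\varsigma=\pm1$, in decreasing order of $O_t+|z_i-\varsigma|$, breaking ties in a fixed order. Read the corresponding bits $s_{t,i}$ in this order until $s_{t,i}=\varsigma$. This finds a largest key piece. Return its gradient, with $\operatorname{sign}(0)=1$, unless a chain piece is strictly larger. In that case use the first largest chain piece.

We now define an auxiliary oracle that discloses the columns of $V$ in order. Suppose that $j$ columns have been disclosed before a call.

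- In Instance I, it runs the scan with the undisclosed columns replaced by zero. If $j<T$ and all bits of $s_j$ have been read by now, it discloses $v_{j+1}$.
- In Instance II, it discloses $v_{j+1}$ if $j<T$ and the batch contains a nonzero sample.

It then computes the reply with the columns that remain undisclosed replaced by zero. In Instance I, it uses the key piece found by the scan.

Fix the algorithm's random seed and run it against this oracle. The history depends only on the disclosed columns, the bits read, and the batches. Given the history, the unread bits are therefore uniform, and each undisclosed column is uniform on a unit sphere in a subspace of dimension at least $d-T$.

Let $\mathcal G$ be the event that $|\langle v_i,\pi(x)\rangle|\le1$ at every query and at the output, for every column $v_i$ that is undisclosed when the point is chosen. By Chebyshev's inequality and a union bound,

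$$\mathbb P(\mathcal G^c)\le\frac{(K+1)TR^2}{d-T}\le\frac14.$$

On $\mathcal G$, the auxiliary replies equal the true replies. Indeed, $U$, $\psi$ and their derivatives vanish on $[-1,1]$, so the only term whose value or gradient depends on an undisclosed column is $P_j$, through $v_{j+1}$. If this column is disclosed during the call, the reply is exact. If it is not, then in Instance II the term $H$ has coefficient zero. In Instance I, some bit $s_{j,i}$ is unread, so both of its candidates come after the end of the scan. One of them has value at least $O_j+1$. The key piece found is at least as large, so the chain piece $O_j+P_j/2$ is inactive, both with and without the replacement.

It remains to count disclosures. In Instance I, each newly read bit ends the scan with probability $1/2$. At most $2K$ bits are read in expectation, so at most $2K/k$ columns are disclosed in expectation. In Instance II, each of the at most $K$ batches contains a nonzero sample with probability at most $m/k^2$ and is used at most twice. So at most $2Km/k^2$ columns are disclosed in expectation.

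In both cases the expectation is at most $T/4$, so $v_T$ is disclosed with probability at most $1/4$. If $\mathcal G$ holds and $v_T$ is undisclosed, the true output has $w_T\le1$. ∎

### B.2 Proof of Theorem 4.1

Rescale either instance to $f=A\,F(\cdot/l)$, where

$$l=\frac{200\kappa\varepsilon}\tau,\qquad A=200\,\varepsilon l.$$

The new inner map is $A\,c(\cdot/l)$ and the new outer function is $A\,h(\cdot/A)$. By Lemma B.1, A1 and A2 hold with the given $\tau$. The mean squared Frobenius norm is $\mathcal O(\varepsilon^2(T+k^2))$, and the initial gap is $\mathcal O(T\varepsilon^2/\tau)$.

Choose $T=\lfloor c_1\tau\Delta/\varepsilon^2\rfloor$ and $k=\lfloor c_1L/\varepsilon\rfloor$ for a small universal $c_1$. Since $\tau\Delta\le L^2$, both A3 and the gap condition hold. For small enough $c_0$, we have $T,k\ge1$.

Suppose that a point is $\varepsilon$-stationary for $f$. Its proximal point is within distance $\varepsilon/(2\tau)\le l$ and has a subgradient of norm at most $\varepsilon$. In the units of $F$, the distance is at most 1 and the norm is at most $1/200$. By Lemma B.2, $w_T\ge5$ at the proximal point. Since $\pi$ is 1-Lipschitz, $w_T\ge4$ at the original point.

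Success with probability $3/4$ on every instance implies the same for a random instance. Lemma B.3 therefore gives $K>kT/8$ and, under the restriction in (b), $K>k^2T/(8m)$. Substituting $T$ and $k$ proves both bounds. ∎

### B.3 Proof of Proposition 4.2

Both instances below are deterministic and have affine inner maps, so the batch size plays no role.

Suppose first that $\alpha<32\varepsilon^2/(\tau L^2)$. Take $f(x)=2\varepsilon|x-\Delta/(2\varepsilon)|$ and start at $0$. Every $\varepsilon$-stationary point satisfies

$$x\ge\frac\Delta{2\varepsilon}-\frac\varepsilon{2\tau}\ge\frac\Delta{4\varepsilon}.$$

Each step has length at most $2\varepsilon\alpha$, which gives the bound.

Otherwise, take

$$f(x)=\max\big\{\tfrac L2|x_1|,\ 2\varepsilon|x_2-\varepsilon/\tau|\big\}$$

and start at $(\delta,0)$, where $\delta=8\varepsilon^2/(\tau L)$. The gap is $4\varepsilon^2/\tau\le\Delta$, and A3 holds because $L^2/4+4\varepsilon^2\le L^2$. Since $\alpha L/2\ge2\delta$, the iterates alternate between $(\delta,0)$ and $(\delta-\alpha L/2,0)$.

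Wherever $x_2<\varepsilon/\tau$, every subgradient lies on a segment joining $(0,-2\varepsilon)$ to $(L/2,0)$ or to $(-L/2,0)$, so its norm exceeds $\varepsilon$. The proximal point of an $\varepsilon$-stationary point is within distance $\varepsilon/(2\tau)$ of it. Hence no point with $x_2=0$ is $\varepsilon$-stationary. ∎

## C Proof of Theorem 5.1

For the upper bound, apply Theorem 3.3 with $\tau=0$, $Y=\mathcal X\cap\mathbb B(x_0,D)$ and $n=\lfloor K/4\rfloor$. The run fails with probability at most $1/8$. By Markov's inequality, it succeeds with error above $8C_0\mathcal E$ with probability at most $1/8$.

The two lower bounds use classical constructions [3, 19]. We take $x_0=0$.

For the first, let $k=16K$, draw $s$ uniformly from $\{\pm1\}^k$, and set

$$f(x)=\Big\|\frac L{\sqrt k}\,x-\frac{LD}k\,s\Big\|_\infty.$$

The inner Jacobian has Frobenius norm $L$, and the minimizer has norm $D$. A point with error below $LD/k$ must have the signs of $s$. The scan in Lemma B.3 answers $K$ calls by reading at most $2K=k/8$ bits in expectation. With probability at least $3/4$, at least $k/2\ge8$ bits remain unread. So the error is below $LD/(16K)$ with probability at most $1/4+2^{-8}<3/4$.

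For the second, take $\mathcal X=[-D,D]$ and $f(x,\xi)=L\xi x$. Here $\xi\in\{\pm1\}$ has mean $\gamma$ or $-\gamma$, where $\gamma=1/(4\sqrt{mK})$. A point with error below $LD\gamma$ identifies the sign of the mean. The replies depend on at most $mK$ samples, and the divergence between the two laws is at most $3\gamma^2$ per sample. By Pinsker's inequality, the total variation distance between the two transcripts is at most $\sqrt{3/32}<1/2$. The two success probabilities therefore sum to less than $3/2$, and one of them is below $3/4$.

The larger of the two lower bounds is at least half of their sum, which completes the proof. ∎
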